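# The Worst Case of Binary Householder Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the factorization $Y=VX$, where $X$ is an $n\times p$ binary matrix and $V$ is a product of at most $m$ Householder reflections. First, we show that a matrix $Y$ of rank $n-d$ admits at most $2^{md}n^{O(m(m+\log n))}$ factors $X$. For rational $Y$, they can be listed within this time, up to polynomial factors. Next, we construct examples showing that the exponent is optimal up to a constant when $m\le\log n$ and the rank is at least $2\lceil\log n\rceil$. In particular, for one reflection and data of rank $n$, the largest number of factors is $n^{\Theta(\log n)}$, even up to row permutation. Under the Exponential Time Hypothesis, testing uniqueness up to row permutation in this case takes time $n^{\Theta(\log n)}$.

## 1 Introduction

The binary Householder factorization problem asks for a reflection $H$ and a matrix $X\in\{0,1\}^{n\times p}$ such that $HX$ equals a given matrix $Y$. Dash and Siripuram [1] introduced it as a step toward learning products of reflections. We ask how many solutions it can have, and how quickly they can be found.

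Recovery guarantees in dictionary learning usually assume random coefficients, as in Spielman et al. [2]. Rusu et al. [3] proposed products of $O(\log n)$ reflections as fast dictionaries. For one reflection, [1, 4] give approximate recovery under random models. For arbitrary binary $X$, [1, Theorem 1] and [5, Theorem 3] state that two columns (distinct ones, in [1]) determine the factorization, and find it by trying all $2^n$ binary vectors. Slawski et al. [6] treat a different problem, low-rank factorization with one binary factor.

Low-rank changes that preserve a Gram matrix also appear in combinatorics. Kim and Kirkland [7] study binary matrices that share both Gram matrices and differ in rank one or two. Orrick [8] and Crnković et al. [9] produce new Hadamard matrices by switching submatrices. Our first construction uses this kind of switching. We know of no earlier subexponential bound on the number of such changes to an arbitrary full-rank matrix.

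Three observations motivate this work:

1. The two-column statement needs further hypotheses. Its proof in [1] sets aside vanishing denominators, and uniqueness can fail even for invertible $Y$ (Section 5).
2. Where uniqueness fails, a short list of candidates is the natural substitute.
3. The papers [1, 5] leave open whether exact recovery needs exponential time.

We show that the list is short whenever the rank of $Y$ is close to $n$ and $m$ is small. For rank $n$ and $m\le\log n$, its worst-case length is $n^{\Theta(m\log n)}$. A single reflection can produce $n^{\Omega(\log n)}$ inequivalent factors even when $Y$ has $2^{(1-o(1))n}$ distinct columns. Under the Exponential Time Hypothesis, the quasi-polynomial cost remains if we only ask whether a second inequivalent factor exists. The uniqueness problem thus has the same intermediate complexity as computing the VC dimension [10].

The upper bound rests on one idea. The isometry condition separates a correct guess for a column from every other binary guess by a constant relative margin. That margin can be detected on $O(m\log n)$ rows, which we select by the $\ell_1$ sampling method of Lewis, Talagrand, and Cohen and Peng [11, 12, 13].

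## 2 Problem Formulation

Throughout, $n\ge2$, logarithms have base 2, and $|\cdot|$ denotes the Euclidean norm of a vector. For $u\ne0$, put $H_u=\mathrm{Id}-2uu^T/|u|^2$. The columns of $X$ and $Y$ are $x_j$ and $y_j$. We write $X_{I,J}$ for a submatrix, with a colon standing for all rows or all columns.

### 2.1 Listing the Factors

For $Y\in\mathbb R^{n\times p}$ and $m\ge1$, define
$$\mathcal F_m(Y)=\{X\in\{0,1\}^{n\times p}: Y=VX\text{ for a product }V\text{ of at most }m\text{ reflections}\}.$$
The *corank* of $Y$ is $d=n-\operatorname{rank}Y$. When $d=0$, each $X$ determines its dictionary $V$.

Exchanging two rows is itself a reflection, so we call two matrices *equivalent* if they differ by a row permutation. Let $\Lambda(n,m,d)$ be the largest number of pairwise inequivalent members of $\mathcal F_m(Y)$, over all $p$ and all $Y$ of corank $d$.

### 2.2 Deciding Uniqueness and Existence

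We consider two decision problems for one reflection.

- **Uniqueness.** Given a binary $Y$ of rank $n$, is every member of $\mathcal F_1(Y)$ equivalent to $Y$?
- **Existence.** Given an integer matrix $Y$, is $\mathcal F_1(Y)$ nonempty?

We use the Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma [14]: for some $\delta>0$, no algorithm decides all 3-CNF formulas with at most $N$ variables and $N$ clauses in time $O(2^{\delta N})$.

## 3 Main Results

### 3.1 Listing the Factors

We begin with a form of the classical Cartan–Dieudonné theorem (see [15]).

**Lemma 1** (*Membership*). A binary matrix $X$ belongs to $\mathcal F_m(Y)$ if and only if $X^TX=Y^TY$ and $\operatorname{rank}(Y-X)\le m$.

**Theorem 1** (*List recovery*). There is an absolute constant $C$ such that every real $Y$ of corank $d$ satisfies
$$|\mathcal F_m(Y)|\le 2^{md}\,n^{Cm(m+\log n)}.$$
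For rational $Y$, Algorithm 2 lists $\mathcal F_m(Y)$ deterministically, in time at most this quantity times a polynomial in the input length.

**Theorem 2** (*Matching examples*). Let $r=n-d$.

(a) If $r\ge16m$ and $\ell=\lfloor\log(r/m)\rfloor$, then $\Lambda(n,m,d)\ge2^{m\lfloor\ell^2/4\rfloor}$.

(b) If $r\ge m+\lceil\log n\rceil$, then $\Lambda(n,m,d)\ge2^{md}n^{-m(m+\lceil\log n\rceil)}$.

(c) For all large $n$, some binary $Y$ of rank $n$ has at least $2^{n-n/\log n}$ distinct columns and at least $n^{(1/4-o(1))\log n}$ inequivalent factors in $\mathcal F_1(Y)$.

Consequently, for large $n$, uniformly over $1\le m\le\log n$ and $r\ge2\lceil\log n\rceil$,
$$\log\Lambda(n,m,d)=\Theta\big(m(d+\log^2n)\big).$$

We do not determine the constant in this exponent, or its order for general $m$ much larger than $\log n$.

### 3.2 Deciding Uniqueness and Existence

Theorem 1 decides Uniqueness in time $n^{O(\log n)}$ and Existence in time $2^{O(n)}$, up to polynomial factors in the input length. Under ETH, both exponents have the right order.

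**Theorem 3** (*Uniqueness needs quasi-polynomial time*). Assume ETH. For some $\varepsilon>0$, no algorithm decides Uniqueness in time $n^{\varepsilon\log n}p^{O(1)}$.

**Theorem 4** (*Existence needs exponential time*). Existence is NP-complete, even if $Y$ is binary apart from one entry equal to 2. Under ETH, for some $\varepsilon>0$, no algorithm decides these instances in time $2^{\varepsilon n}p^{O(1)}$.

## 4 Algorithms

Since $X=V^TY$, the columns of $X$ satisfy the same linear relations as those of $Y$. It therefore suffices to solve the problem on a column basis of $Y$, extend each solution linearly, and keep the binary results. In this section and in the proof of Theorem 1, we assume that $Y$ has independent columns, so $p\le n$.

A *sketch* of order $q$ consists of:

- row sets $I\subseteq S$ and a column set $J$, with $|I|=|J|=q$ and $|S|\le C_0q\log n$;
- weights $\omega\in\{0,\dots,n\}^S$;
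- a binary guess for $X_{S,J}$;
- an integer matrix $R$ with $q$ columns, at most $q$ rows, and entries in $[-qn,qn]$.

Here $C_0$ is a sufficiently large absolute constant. Write $\langle z,x\rangle_\omega=\sum_{i\in S}\omega_iz_ix_i$. Given a suitable sketch, Algorithm 1 recovers the rows of $Y-X$ indexed by $I$.

**Algorithm 1: Decoding a sketch**

**Input:** $Y$ and a sketch. **Output:** $G\in\mathbb R^{q\times q}$ and $W\in\mathbb R^{q\times p}$.

1. Set $G=(Y_{I,J}-X_{I,J})^{-1}$ and $B_S=(Y_{S,J}-X_{S,J})G$.
2. Set $\mathcal A=\{a\in\{0,\pm1\}^q:B_Sa\text{ is an integer vector}\}$.
3. Take the lexicographically first basis of $\operatorname{span}\mathcal A$ contained in $\mathcal A$. Let $\rho$ be the linear map sending its members to the rows of $R$.
4. For each column $j$, find $b\in\{0,1\}^q$ such that $x=Y_{S,j}-B_S(Y_{I,j}-b)$ is binary and
$$\big|\langle B_Sa,x\rangle_\omega-\rho(a)G(Y_{I,j}-b)\big|\le\tfrac19\langle B_Sa,B_Sa\rangle_\omega\quad\text{for all }a\in\mathcal A.\tag{1}$$
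5. Set column $j$ of $W$ to $Y_{I,j}-b$.

The sketch is discarded if a step is undefined, or if some column does not have exactly one such $b$.

**Algorithm 2: Finding all $X$ for $Y=VX$**

**Input:** $Y,m$. **Output:** $\mathcal F_m(Y)$.

1. Output $Y$ if it is binary.
2. Run Algorithm 1 on every sketch of order $1\le q\le\min(m,p)$. For each one that is not discarded, perform steps 3–5.
3. Set $L'=\{z\in\mathbb R^n:z^TY\text{ lies in the row space of }W\}$.
4. For every choice of binary columns $x_j\in y_j+L'$, $j\in J$, form $X=Y-(Y_{:,J}-X_{:,J})GW$.
5. Output $X$ if it is binary and $X^TX=Y^TY$.

**Remark.** The estimator in [1] assumes $c=\sum_i u_i\ne0$. This condition also helps in the worst case. Every factor $X$ satisfies $\mathbf1^T(y_j-x_j)=\mathbf1^Ty_j-|y_j|^2$, so the row vector $\mathbf 1^T(Y-X)$ is known. If $Y=H_uX\ne X$ with $c\ne0$, this vector is nonzero. It then spans the row space of $Y-X'$ for every $X'\in\mathcal F_1(Y)$. No sketch is needed, and the completion step in Section A.2 gives $|\mathcal F_1(Y)|\le2^{d+1}$.

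## 5 Example

A small case of the construction behind Theorem 2 can be checked by hand. Let $u=(1,-1,1,-1)^T$ and
$$Y=\begin{pmatrix}1&1&1&1\\1&0&1&0\\1&1&0&0\\1&0&0&1\end{pmatrix},\qquad X=\begin{pmatrix}1&0&1&1\\1&1&1&0\\1&0&0&0\\1&1&0&1\end{pmatrix}.$$
Then $Y$ is invertible and $Y=H_uX$. Also $Y=P(PY)$, where the reflection $P$ exchanges the first two rows. All rows of $X$ have odd weight and all rows of $PY$ have even weight, so these factors are inequivalent. They already differ in their first two columns. Both reflections have $c=0$.

## A Appendix

### A.1 Proof of Lemma 1

Necessity holds because a reflection preserves inner products and changes a matrix by rank at most one.

Conversely, suppose $X^TX=Y^TY$ and $X\ne Y$. Choose $\alpha$ with $u=(Y-X)\alpha\ne0$. Since $|X\alpha|=|Y\alpha|$, we have $H_uX\alpha=Y\alpha$. If $X\beta=Y\beta$, then
$$u^TX\beta=\alpha^TY^TY\beta-\alpha^TX^TX\beta=0,$$
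so $H_uX\beta=Y\beta$ too. Hence $Y-H_uX$ has a strictly larger kernel than $Y-X$. This step applies to real matrices, so induction on the rank finishes the proof. ∎

### A.2 Proof of Theorem 1

Two lemmas supply the rows of the sketch. The first is a variant of Lewis-weight sampling, and its proof follows the approach of [11, 12, 13].

We use the matrix Bernstein inequality [16, Theorem 1.4]. If $Z_i$ are independent, centered, symmetric $q\times q$ matrices with $\|Z_i\|\le\eta$ and $\|\sum_i\mathbb EZ_i^2\|\le\eta$, then
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2q\exp\Big(-\frac{t^2/2}{\eta+\eta t/3}\Big).\tag{2}$$

**Lemma 2.** Let $L\subseteq\mathbb R^n$ be a subspace of dimension $q\ge1$, and let $x_1,\dots,x_p\in\{0,1\}^n$ with $p\le n$. There is $\omega\in\{0,\dots,n\}^n$ with $O(q\log n)$ nonzero entries such that, for all $z\in L$ and all $j$,
$$|\langle z,x_j\rangle_\omega-z^Tx_j|\le\tfrac1{10}\|z\|_1,\qquad\langle z,z\rangle_\omega\ge\tfrac9{10}|z|^2.$$

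*Proof.* There is an $n\times q$ basis matrix of $L$ whose rows $v_i$ satisfy
$$\sum_{v_i\ne0}\frac{v_iv_i^T}{|v_i|}=\mathrm{Id}.\tag{3}$$
To obtain it, start with any basis and minimize $\sum_i|Tv_i|$ subject to $\det T=1$. The objective is a norm in $T$, so the minimum is attained. Differentiating in traceless directions shows that the left side of (3), formed from the rows $Tv_i$, is scalar. Now rescale. Taking traces in (3) gives $\sum_i|v_i|=q$.

Let $o_i$ be the rows of an orthonormal basis matrix of $L$. Put $\sigma_i=|v_i|+|o_i|^2$, so that $\sum_i\sigma_i=2q$. Define
$$K=210\ln(16n^2),\qquad\nu_i=\min\big\{n,\max\{1,\lfloor1/(K\sigma_i)\rfloor\}\big\},$$
with $\nu_i=n$ if $\sigma_i=0$. Independently set $\omega_i=\nu_i$ with probability $1/\nu_i$, and $\omega_i=0$ otherwise. Then $\mathbb E\omega_i=1$, and
$$|\omega_i-1|\le\nu_i-1=\operatorname{Var}\omega_i,\qquad(\nu_i-1)\sigma_i\le\frac1K,\qquad\frac1{\nu_i}\le\frac1n+2K\sigma_i.$$

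For $v_k\ne0$, write $\hat v_k=v_k/|v_k|$. Consider
$$D_{jk}=\sum_i(\omega_i-1)(x_j)_i\,v_i^T\hat v_k,\qquad D=\sum_i(\omega_i-1)o_io_i^T.$$
By (3) and $\sum_io_io_i^T=\mathrm{Id}$, each of these sums satisfies the hypotheses of (2) with $\eta=1/K$. Thus all $|D_{jk}|$ and $\|D\|$ are at most $1/10$, except with probability at most $(2n^2+2n)e^{-K/210}\le1/4$. By Markov's inequality, $\omega$ has at most $8Kq+2$ nonzero entries with probability at least $1/2$. Fix an outcome with all these properties.

The bound on $D$ gives the second claim. For the first, write $z_i=v_i^T\theta$. Equation (3) gives $\theta=\sum_kz_k\hat v_k$. Therefore
$$\langle z,x_j\rangle_\omega-z^Tx_j=\sum_kz_kD_{jk},$$
which has absolute value at most $\|z\|_1/10$. ∎

**Lemma 3.** For every $B\in\mathbb R^{n\times q}$ there is a set $S_0$ of at most $q+\frac q2\log q$ rows with the following property. If $a\in\{0,\pm1\}^q$ and $Ba$ is integral on $S_0$, then $Ba\in\mathbb Z^n$.

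*Proof.* Start with the empty set. While some $a$ violates the property, add a row on which $Ba$ is not an integer. No vector is used twice. Let $a_1,\dots,a_T$ be the vectors used, and let $\Gamma_t$ be the lattice generated by $a_t,\dots,a_T$. The row added at step $t$ takes integer values on $\Gamma_{t+1}$ but not at $a_t$. Hence $a_t\notin\Gamma_{t+1}$.

Pass from $\Gamma_{T+1}=\{0\}$ to $\Gamma_1$, measuring the covolume of each lattice within its own span. The initial value is 1. At most $q$ steps raise the rank, and each multiplies the covolume by at most $\sqrt q$. Every other step divides it by at least 2. A sublattice of $\mathbb Z^q$ has covolume at least 1, so there are at most $\frac q2\log q$ steps of the second kind. ∎

Now fix $X\in\mathcal F_m(Y)$ with $X\ne Y$. Put $E=Y-X$, let $q\le m$ be its rank, and let $L$ be its column space. We show that Algorithm 2 outputs $X$.

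**Consequences of the isometry.** The identity $X^TX=Y^TY$ gives
$$Y^TE=-E^TX,\qquad(E\gamma)^TX\gamma=-\tfrac12|E\gamma|^2\quad\text{for all }\gamma.\tag{4}$$
Choose $I,J$ of size $q$ maximizing $|\det E_{I,J}|$. Set $G=E_{I,J}^{-1}$ and $B=E_{:,J}G$. Then $B_{I,:}=\mathrm{Id}$ and $E=BE_{I,:}$. By Cramer's rule, every entry of $B$ has absolute value at most 1.

The first identity in (4) shows that $E\gamma=0$ implies $X\gamma\perp L$. Apply this to the column relation $E_{:,j}=E_{:,J}GE_{I,j}$. Together with the second identity, it gives, for every $a\in\mathbb R^q$ and $z=Ba$,
$$z^Tx_j=z^TX_{:,J}GE_{I,j},\qquad z^TX_{:,J}Ga=-\tfrac12|z|^2.\tag{5}$$

**The sketch.** Take $\omega$ from Lemma 2 and $S_0$ from Lemma 3. Let $S=I\cup S_0\cup\operatorname{supp}\omega$, so $|S|\le C_0q\log n$, and use the true submatrix $X_{S,J}$. Algorithm 1 then computes $G$ and $B_S=B_{S,:}$ correctly.

For each $a\in\mathcal A$, Lemma 3 shows that $Ba$ is an integer vector. Its entries lie in $[-q,q]$, so $(Ba)^TX_{:,J}$ has integer entries in $[-qn,qn]$. We may therefore choose $R$ so that $\rho(a)=(Ba)^TX_{:,J}$.

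**The correct guess passes.** Fix $j$ and let $b^*=X_{I,j}$. For $b=b^*$, the vector $x$ in Algorithm 1 is $X_{S,j}$, which is binary. Let $a\in\mathcal A$ and $z=Ba$. By (5), the left side of (1) is
$$|\langle z,x_j\rangle_\omega-z^Tx_j|\le\tfrac1{10}\|z\|_1\le\tfrac1{10}|z|^2\le\tfrac19\langle z,z\rangle_\omega.$$
The middle inequality uses the integrality of $z$.

**Every other guess fails.** Suppose $b\ne b^*$ produces a binary $x$. Put $a=b-b^*$ and $z=Ba\ne0$. Since $x=X_{S,j}+B_Sa$, we have $a\in\mathcal A$. For this $a$, replacing $b^*$ by $b$ increases the expression inside the absolute value in (1) by
$$\langle z,z\rangle_\omega+z^TX_{:,J}Ga=\langle z,z\rangle_\omega-\tfrac12|z|^2\ge\tfrac49\langle z,z\rangle_\omega.$$
The expression is now at least $\frac13\langle z,z\rangle_\omega>0$, so (1) fails. Hence Algorithm 1 returns $W=E_{I,:}$.

**Completion.** By (4), $z^TY$ lies in the row space of $E$ for every $z\in L$. Thus $L\subseteq L'$, and Algorithm 2 tries the true columns $X_{:,J}$. Since $E=E_{:,J}GW$, it outputs $X$.

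For any sketch, $\dim L'\le d+q$, because $\ker Y^T$ has dimension $d$. A point of a $k$-dimensional affine space is determined by a fixed set of $k$ coordinates. Such a space therefore has at most $2^k$ binary points, and they can be enumerated; this standard observation appears in [17, 6]. So each sketch yields at most $2^{q(d+q)}$ candidates.

**Counting.** With $s=C_0q\log n$, the number of sketches of order $q$ is at most
$$n^{2q}\,(n+1)^{2s}\,2^{sq}\,(q+1)(2qn+1)^{q^2}=n^{O(q(q+\log n))}.$$
Multiplying by $2^{q(d+q)}$ and summing over $q\le m$ proves the bound. For rational $Y$, decoding a sketch takes $6^q$ times polynomial time, and testing a candidate takes polynomial time. ∎

### A.3 Proof of Theorem 2

**(a)** For $s,t\in\mathbb F_2^\ell$, let $\chi_t(s)=(-1)^{s\cdot t}$. Let $Z$ be the binary Sylvester–Hadamard matrix, with columns $(\mathbf1+\chi_t)/2$. Its column $t=0$ is $\mathbf1$, so its column span contains all characters and $Z$ is invertible. Any two rows differ in $2^{\ell-1}$ places.

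Let $F\subset\mathbb F_2^\ell$ be the graph of a linear map $\mathbb F_2^{\lfloor\ell/2\rfloor}\to\mathbb F_2^{\lceil\ell/2\rceil}$. There are $2^{\lfloor\ell^2/4\rfloor}$ choices. Put $u=\chi_{e_1}\mathbf1_F$, where $e_1$ is the first basis vector. Then $u^T\chi_t$ equals $|F|$ for $t\in e_1+F^\perp$, and is zero otherwise. In particular, $u^T\mathbf1=0$.

It follows that $H_uZ$ is obtained from $Z$ by complementing the submatrix $F\times(e_1+F^\perp)$. Since $\ell\ge4$, each altered row changes in $2^{\lceil\ell/2\rceil}<2^{\ell-1}$ places, so it is not a row of $Z$. The rows of $Z$ missing from $H_uZ$ are therefore exactly those indexed by $F$.

Form an $r\times r$ block-diagonal matrix from $m$ copies of $Z$ and an identity block. Append $d$ zero rows to obtain $Y$. Choosing one subspace $F$ for each copy gives a member of $\mathcal F_m(Y)$. The rows of different copies remain nonzero and are supported on disjoint column sets. Hence the multiset of rows determines all $m$ choices, which proves (a).

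**(b)** Fix $Q\in\{0,1\}^{d\times(r-m)}$ with distinct rows and at most $\lceil\log n\rceil$ nonzero columns. For $U\in\{0,1\}^{d\times m}$, let
$$X_U=\begin{pmatrix}\mathrm{Id}_r\\ U\ \ Q\end{pmatrix}.$$
These $2^{md}$ matrices have rank $r$, and their differences have rank at most $m$. They are pairwise inequivalent: after the rows of $\mathrm{Id}_r$ are removed, $Q$ labels the remaining rows.

The Gram matrix of $X_U$ is determined by $U^TU$ and $U^TQ$. Their entries lie in $\{0,\dots,n-1\}$, so there are at most $n^{m(m+\lceil\log n\rceil)}$ possible Gram matrices. Choose $Y$ from a largest class with a common Gram matrix and apply Lemma 1.

**(c)** Use the construction in (a) with one copy of $Z$, no zero rows, and $\ell=\lfloor\log(n/\log n)\rfloor$. Replace the identity block by a matrix whose columns are all binary vectors of length $n-2^\ell$. Every reflection used in (a) fixes these columns.

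For the final assertion, Theorem 1 gives the upper bound. Part (b) gives $\log\Lambda\ge md-O(m\log^2n)$, which suffices when $d$ exceeds a large constant times $\log^2n$. For smaller $d$, part (a) gives $\log\Lambda=\Omega(m\log^2n)$. ∎

### A.4 Proof of Theorem 3

We turn a formula of size $N$ into a matrix of size $2^{O(\sqrt N)}$. Replace each variable by one copy per occurrence, and link the copies by a cycle of implications. This enlarges the formula by a constant factor. So we may assume that there are at most $N$ variables and $N$ clauses, that clauses have at most three literals, and that each variable occurs at most three times. Put $g=\lceil\sqrt N\rceil$ and $a=5g$.

The first step uses the classical method of routing by edge coloring.

**Lemma 4.** In time $2^{O(a)}$ one can construct lists $\mathcal N_1,\dots,\mathcal N_a\subseteq\mathbb F_2^a$ with the following property. The formula is satisfiable if and only if some symmetric matrix $A\in\mathbb F_2^{a\times a}$ with zero diagonal has $Ae_i\in\mathcal N_i$ for all $i$.

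*Proof.* Divide the variables into $g$ groups of size at most $g$, and do the same for the clauses. The occurrences form a bipartite multigraph on these groups, of maximum degree at most $3g$. By König's theorem, it has a proper edge coloring with $3g$ colors, computable in polynomial time.

Take one vertex for each group and each color, for a total of $a$. Assign to each occurrence the two-edge path from its variable group through its color to its clause group. These paths are edge-disjoint because the coloring is proper.

Regard $A$ as assigning a bit to each edge of the complete graph. Each list requires zeros on the diagonal and on unused edges, and imposes one further condition:

- At a variable group, occurrences of the same variable carry the same bit.
- At a color, the two edges of each path carry the same bit.
- At a clause group, the bits, read as values of the variables, satisfy its clauses.

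These conditions can all be met exactly when the formula is satisfiable. ∎

Define
$$\Omega=\{(z,v)\in\mathbb F_2^a\times\mathbb F_2^a:\ z\cdot v=0,\quad v=0\text{ if }z=0,\quad v\in\mathcal N_i\text{ if }z=e_i\}.$$
For $w\in\mathbb R^\Omega$ and $z,y\in\mathbb F_2^a$, put
$$\widetilde w(z,y)=\sum_{v:(z,v)\in\Omega}w(z,v)(-1)^{z_1+y\cdot v}.$$
Call a nonzero $w\in\{0,\pm1\}^\Omega$ *admissible* if:

(i) $w^T\mathbf1=0$;

(ii) $w^T\chi\in\{0,\pm|\operatorname{supp}w|\}$ for every character $\chi$ of $\mathbb F_2^{2a}$, restricted to $\Omega$;

(iii) $\widetilde w(z,y)=\widetilde w(y,z)$ for all $y,z$.

**Lemma 5.** An admissible vector exists if and only if the formula is satisfiable.

*Proof.* Suppose $A$ is as in Lemma 4. Its graph $\{(z,Az)\}$ lies in $\Omega$. Let $w=(-1)^{z_1}$ on this graph and $w=0$ elsewhere. Character orthogonality gives (i) and (ii). Also $\widetilde w(z,y)=(-1)^{y\cdot Az}$, which gives (iii).

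Conversely, let $w$ be admissible with support $F$. We first show that $F$ is an affine subspace, as in the equality case of the discrete uncertainty principle [18]. Some character $\chi_0$ has $w^T\chi_0\ne0$, so (ii) forces $w=\pm\chi_0\mathbf1_F$. By (ii) again, every character is either constant on $F$ or sums to zero on $F$. Parseval's identity shows that exactly $2^{2a}/|F|$ characters are constant on $F$. That number also equals $2^{2a}/|\operatorname{aff}F|$, where $\operatorname{aff}F$ is the affine hull. Hence $F=\operatorname{aff}F$.

Let $P$ be the projection of $F$ onto the $z$ coordinates. The nonempty fibers are cosets of one subspace $\Delta$. Write $\chi_0(z,v)=(-1)^{z_0\cdot z+y_0\cdot v}$. Then $\widetilde w$ has support $P\times(y_0+\Delta^\perp)$, so (iii) gives $P=y_0+\Delta^\perp$.

Since $z\cdot v=0$ throughout each fiber, we also have $P\subseteq\Delta^\perp$. Thus $P=\Delta^\perp$, and in particular $0\in P$. The fiber of $\Omega$ over $0$ is $\{0\}$, so $\Delta=\{0\}$ and $P=\mathbb F_2^a$. Therefore $F$ is the graph of a linear map $A$. The identity $z\cdot Az=0$ for all $z$ makes $A$ symmetric with zero diagonal. Finally, $F\subseteq\Omega$ gives $Ae_i\in\mathcal N_i$. ∎

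We now encode admissibility in a binary matrix. For $y\ne z$, condition (iii) has the form $w^T\varphi_{y,z}=0$ with $\varphi_{y,z}\in\{0,\pm1\}^\Omega$. Index the rows by $\Omega\times\{1,\dots,6\}$, and call the six rows over a point $s\in\Omega$ a *block*. The columns of $Y$ are $(\mathbf1+h)/2$, for the following sign vectors $h$:

1. For each character $\chi$, the vector $h(s,t)=\chi(s)$.
2. For each $y\ne z$, one vector with $\sum_th(s,t)=2\varphi_{y,z}(s)$ for every $s$.
3. The vector with pattern $(+,+,+,-,-,-)$ in every block, and all vectors obtained from it by rearranging one block.

Type 1 includes $\mathbf1$ and spans the vectors that are constant on blocks. For every $s$ and $t\ne t'$, two vectors of type 3 differ by $2(e_{s,t}-e_{s,t'})$. Hence $Y$ has rank $n=6|\Omega|$.

**Lemma 6.** The set $\mathcal F_1(Y)$ contains a matrix inequivalent to $Y$ if and only if an admissible vector exists.

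*Proof.* Let $u\in\{0,\pm1\}^n$ have $k\ge1$ nonzero entries and satisfy $u^T\mathbf1=0$. Then $H_u\mathbf1=\mathbf1$ and $H_uh=h-2(u^Th/k)u$. Consequently,
$$H_uY\text{ is binary}\iff u^Th\in\{0,\pm k\}\text{ for all listed }h.\tag{6}$$
Necessity is seen at any coordinate in the support of $u$. For sufficiency, $u^Th=\pm k$ means that $h=\pm u$ on that support, and $H_u$ then reverses those signs.

Given an admissible $w$, set $u(s,t)=w(s)$. By (6), $H_uY$ is binary. If it were equivalent to $Y$, then $H_u$ would be a permutation matrix, because $Y$ has rank $n$. This is impossible, since $H_u$ has a diagonal entry $1-2/k$ with $k\ge6$.

Conversely, suppose that $H$ is a reflection and $X=HY$ is binary and inequivalent to $Y$. Some column moves, so $H=H_u$ with $u=y_j-x_j\in\{0,\pm1\}^n$. We have $u^T\mathbf1=|y_j|^2-|x_j|^2=0$, so $k$ is even. The case $k=2$ is a row exchange, so $k\ge4$.

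Applying (6) to type 3 shows that $k$ divides $2(u(s,t)-u(s,t'))$. Since $k\ge4$, two entries in a block cannot differ by 1. The support of $u$ is therefore a union of blocks, and $k\ge6$. Now two entries in a block cannot differ by 2 either. Thus $u(s,t)=w(s)$ for some $w$, which satisfies (i).

Type 1 gives (ii). For type 2, we have $|u^Th|=2|w^T\varphi_{y,z}|\le k/3$. By (6) this quantity vanishes, which is (iii). ∎

By Lemmas 5 and 6, Uniqueness holds for $Y$ exactly when the formula is unsatisfiable. We have $n\le6\cdot4^a$ and $p\le22\cdot4^a$, and the construction takes time $2^{O(a)}$. An algorithm running in time $n^{\varepsilon\log n}p^{O(1)}$ would therefore decide the formula in time $2^{100\varepsilon N+O(\sqrt N)}$. For small $\varepsilon$, this contradicts ETH. ∎

### A.5 Proof of Theorem 4

Membership in NP follows from Lemma 1. For hardness, consider systems
$$\sum_{i\in C_j}\xi_i=1\quad\text{for all }j,\qquad\xi\in\{0,1\}^M.\tag{7}$$
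There is a standard linear-size reduction from 3-SAT to (7). Use an unknown for each literal, with equations $\alpha+\bar\alpha=1$. For a clause $\alpha\vee\beta\vee\gamma$, add four new unknowns and require
$$\bar\alpha+s_1+s_2=\beta+s_2+s_3=\bar\gamma+s_3+s_4=1.$$
These equations are solvable exactly when the clause is true.

Given (7), use $n=2M+4$ rows: a row $0$, three auxiliary rows, $M$ variable rows and $M$ slack rows. Call the first auxiliary row $*$. The first column of $Y$ is
$$y_1=(2;\ 0,0,0;\ \mathbf0;\ \mathbf1).$$
The other columns are the indicators of $\{0,*\}$ and of the sets $\{0\}\cup C_j$, with $C_j$ placed in the variable rows.

Suppose $X\in\mathcal F_1(Y)$. Column $j$ of $Y-X$ has sum $\mathbf1^Ty_j-|y_j|^2$. This is $-2$ for the first column and zero for the others. Since $Y-X$ has rank at most one, only its first column is nonzero.

Write $x=x_1$. Equality of the Gram matrices makes $y_1-x$ orthogonal to all other columns of $Y$. The column $\{0,*\}$ gives $x_0+x_*=2$, so $x_0=1$. The remaining columns then say that the variable entries of $x$ solve (7).

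Conversely, if $\xi$ solves (7), replace $y_1$ by $(1;\ 1,1,1;\ \xi;\ \mathbf1-\xi)$. Both vectors have squared norm $M+4$, and they have the same inner products with the other columns. By Lemma 1, the resulting matrix lies in $\mathcal F_1(Y)$.

Both $n$ and $p$ are linear in the size of the formula, which proves the two claims. ∎

## References

[1] A. Dash and A. Siripuram (2024). *Efficient matrix factorization via Householder reflections.* arXiv:2405.07649.

[2] D. A. Spielman, H. Wang and J. Wright (2012). *Exact recovery of sparsely-used dictionaries.* COLT.

[3] C. Rusu, N. González-Prelcic and R. W. Heath (2016). *Fast orthonormal sparsifying transforms based on Householder reflectors.* IEEE Trans. Signal Process. 64.

[4] A. Dash and A. Siripuram (2024). *Fast structured orthogonal dictionary learning using Householder reflections.* arXiv:2409.09138.

[5] A. Dash and A. Siripuram (2025). *Exploring the limitations of structured orthogonal dictionary learning.* arXiv:2501.15094.

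[6] M. Slawski, M. Hein and P. Lutsik (2013). *Matrix factorization with binary components.* NIPS; arXiv:1401.6024.

[7] S. Kim and S. Kirkland (2022). *Gram mates, sign changes in singular values, and isomorphism.* Linear Algebra Appl. 644.

[8] W. P. Orrick (2008). *Switching operations for Hadamard matrices.* SIAM J. Discrete Math. 22.

[9] D. Crnković, R. Egan and A. Švob (2025). *A universal theory of switching for combinatorial objects, and applications to complex Hadamard matrices.* arXiv:2511.07020.

[10] C. H. Papadimitriou and M. Yannakakis (1996). *On limited nondeterminism and the complexity of the V-C dimension.* J. Comput. System Sci. 53.

[11] D. R. Lewis (1978). *Finite dimensional subspaces of $L_p$.* Studia Math. 63.

[12] M. Talagrand (1990). *Embedding subspaces of $L_1$ into $\ell_1^N$.* Proc. Amer. Math. Soc. 108.

[13] M. B. Cohen and R. Peng (2015). *$\ell_p$ row sampling by Lewis weights.* STOC; arXiv:1412.0588.

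[14] R. Impagliazzo, R. Paturi and F. Zane (2001). *Which problems have strongly exponential complexity?* J. Comput. System Sci. 63.

[15] F. Uhlig (2001). *Constructive ways for generating (generalized) real orthogonal matrices as products of (generalized) symmetries.* Linear Algebra Appl. 332.

[16] J. A. Tropp (2012). *User-friendly tail bounds for sums of random matrices.* Found. Comput. Math. 12.

[17] A. M. Odlyzko (1988). *On subspaces spanned by random selections of ±1 vectors.* J. Combin. Theory Ser. A 47.

[18] D. L. Donoho and P. B. Stark (1989). *Uncertainty principles and signal recovery.* SIAM J. Appl. Math. 49.
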